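# On the necessity of closedness type regularity conditions for the surjectivity of the sum of two maximal monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ and Grad gave sufficient conditions of closedness type for the sum of two maximal monotone operators on a reflexive Banach space $X$ to be surjective or to have a zero. We determine the spaces in which these conditions are also necessary for all pairs of operators. For surjectivity this happens exactly when $\dim X\le 2$, and for zeros exactly when $\dim X=1$. On every separable infinite-dimensional reflexive space we construct a surjective sum for which, whichever representative functions are used, the lower semicontinuity required on $X^*\times\{0\}$ holds at only one point. For two 3-monotone operators the surjectivity condition is necessary in every dimension.

**Keywords.** Maximal monotone operators, representative functions, regularity conditions, surjectivity, duality gap

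## 1 Introduction

Representative functions turn the solvability of $p^*\in Sx+Tx$, for maximal monotone operators $S$ and $T$ on a reflexive Banach space $X$, into a question of Fenchel duality. This has led to surjectivity theorems under interiority hypotheses (cf. [10, 13, 14]). Boţ and Grad [4] characterized solvability by the lower semicontinuity and exactness of an infimal convolution at the point $(p^*,0)$. Related characterizations for operators of type (D) can be found in [11], while results of Brézis–Haraux type (cf. [6]) assume the maximality of the sum. The main results of [4] are three sufficient conditions, $(RC)$, $(\overline{RC})$ and $(\widetilde{RC})$, which ask for lower semicontinuity along a whole affine subspace. They are weaker than the interiority conditions, and they allow the representative functions to be chosen anew for every $p^*$. It is therefore natural to ask whether they are necessary. We know of no earlier answer.

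In this paper we show that $(RC)$ and $(\overline{RC})$ characterize surjectivity for all pairs of operators if and only if $\dim X\le2$. The counterexamples work for all representative functions simultaneously. In finite dimensions a surjective sum always retains lower semicontinuity along a line through $(p^*,0)$. In separable infinite-dimensional spaces it may be lost at every other point of $X^*\times\{0\}$, so that no further point of this set can be added to the pointwise characterization from [4]. Finally, we prove that $(\overline{RC})$ is necessary when both operators are 3-monotone, and that $(\widetilde{RC})$ characterizes the existence of a zero for all pairs only in dimension one.

## 2 Preliminaries

Throughout, $X$ is a nontrivial real reflexive Banach space. We write $f^*$, $\partial f$, $\operatorname{cl}f$ and $\operatorname{co}f$ for the conjugate, the subdifferential, the lower semicontinuous hull and the convex hull of a function $f$, and $\square$ for the infimal convolution. The indicator function of a set $U$ is $\delta_U$, and $N_U=\partial\delta_U$. The following facts are classical (cf. [3, Theorem 7.6] and [12, Theorem 16.4]).

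**Proposition 1.** *Let $f,g$ be proper, convex and lower semicontinuous functions on a reflexive Banach space, with $\operatorname{dom}f\cap\operatorname{dom}g\ne\emptyset$. Then $\operatorname{cl}(f^*\square g^*)=(f+g)^*$. If the space is finite-dimensional and $0\in\operatorname{int}(\operatorname{dom}f-\operatorname{dom}g)$, the closure can be omitted.*

For $w=(x,x^*)$ and $w'=(y,y^*)$ in $X\times X^*$ put $c(w)=\langle x^*,x\rangle$ and $w\cdot w'=\langle x^*,y\rangle+\langle y^*,x\rangle$. Thus $c(w-w')=c(w)+c(w')-w\cdot w'$. For functions $f,g$ on $X\times X^*$ let $\hat f(x,x^*)=f(x,-x^*)$ and
$$f^\circ(w)=\sup_{w'}\{w\cdot w'-f(w')\}=f^*(x^*,x),\qquad (f\square_2g)(x,x^*)=\inf_{u^*\in X^*}\{f(x,u^*)+g(x,x^*-u^*)\}.$$

The graph, domain and range of $T:X\rightrightarrows X^*$ are $G(T)$, $D(T)$ and $R(T)$. The operator is *monotone* if $c(w-w')\ge0$ for all $w,w'\in G(T)$, and *maximal monotone* if in addition it has no proper monotone extension. In the latter case, ${\cal F}_T$ denotes the family of its *representative functions*. These are the convex lower semicontinuous functions $f_T\ge c$ that equal $c$ on $G(T)$.

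**Proposition 2** (cf. [7, 8]). *For a maximal monotone operator $T$, the family ${\cal F}_T$ consists of the convex lower semicontinuous functions lying between*
$$\varphi_T=(c+\delta_{G(T)})^\circ\quad\text{and}\quad\psi_T=\operatorname{cl}\operatorname{co}(c+\delta_{G(T)})=\varphi_T^\circ.$$
*In particular, $f_T\in{\cal F}_T$ implies $f_T^\circ\in{\cal F}_T$.*

*Remark 1.* If $G(T)$ is a linear subspace equal to its own orthogonal with respect to "$\cdot$", then $T$ is maximal monotone and ${\cal F}_T=\{\delta_{G(T)}\}$. This applies to normal cones of closed linear subspaces and to inverses of continuous skew linear operators $X^*\to X$.

From now on $S$ and $T$ are maximal monotone. Given $f_S\in{\cal F}_S$, $f_T\in{\cal F}_T$ and $p^*\in X^*$, define on $X^*\times X$
$$\Psi_{p^*}=f_S^*\square\big(\hat f_T^*+\langle p^*,\cdot\rangle\big).$$

**Proposition 3** ([4, Theorem 6]). *One has $p^*\in R(S+T)$ if and only if for all (equivalently, for some) $f_S\in{\cal F}_S$ and $f_T\in{\cal F}_T$ the point $(0,p^*)$ belongs to $\operatorname{dom}f_S-\operatorname{dom}\hat f_T$ and $\Psi_{p^*}$ is lower semicontinuous and exact at $(p^*,0)$.*

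The sufficient condition for $R(S+T)=X^*$ in [4, Theorem 8] is the following.

> $(\overline{RC})$ For every $p^*\in X^*$ there are $f_S\in{\cal F}_S$ and $f_T\in{\cal F}_T$ with $(0,p^*)\in\operatorname{dom}f_S-\operatorname{dom}\hat f_T$ such that $\Psi_{p^*}$ is lower semicontinuous at each point of $X^*\times\{0\}$ and exact at $(p^*,0)$.

The same requirement for $p^*=0$ alone is $(\widetilde{RC})$, which yields $0\in R(S+T)$ by [4, Theorem 10]. In view of Proposition 3, only the lower semicontinuity is at stake in the converse statements.

*Remark 2.* For $z\in X\times X^*$ the map $f\mapsto(f-c)(z+\cdot)+c$ commutes with $^\circ$. It sends ${\cal F}_S$ onto the family of the operator with graph $G(S)-z$ (cf. [9]). Taking $z=(p,0)$, one finds that the function occurring in the condition $(RC)$ of [4, Theorem 5] has at $(x^*,x+p)$ the value $\Psi_{p^*}(x^*,x)+\langle x^*,p\rangle$, where $\Psi_{p^*}$ is formed for $S(p+\cdot)$ and $T$. Hence $(RC)$ is $(\overline{RC})$ for this pair.

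## 3 Necessity results for the sum of two maximal monotone operators

We begin by computing the two numbers whose equality is required in $(\overline{RC})$.

**Lemma 4.** *Let $p^*\in R(S+T)$, $f_S\in{\cal F}_S$ and $f_T\in{\cal F}_T$. For all $x^*\in X^*$,*
$$\Psi_{p^*}(x^*,0)=\inf_{x\in X}\big[(f_S^\circ\square_2f_T^\circ)(x,x^*)-\langle p^*,x\rangle\big],\tag{1}$$
$$(\operatorname{cl}\Psi_{p^*})(x^*,0)=\sup_{y\in X}\big[\langle x^*,y\rangle-(f_S\square_2f_T)(y,p^*)\big].\tag{2}$$
*If $x^*\in(S+T)x$ and $p^*\in(S+T)y$, then*
$$\langle x^*-p^*,y\rangle\le(\operatorname{cl}\Psi_{p^*})(x^*,0)\le\Psi_{p^*}(x^*,0)\le\langle x^*-p^*,x\rangle.\tag{3}$$

**Proof.** Formula (1) follows from $\hat f_T^*(u^*,u)=f_T^\circ(-u,u^*)$. The function $\hat f_T^*+\langle p^*,\cdot\rangle$ is the conjugate of $(y,u^*)\mapsto f_T(y,p^*-u^*)$, whose domain meets $\operatorname{dom}f_S$. Hence Proposition 1 gives (2). Both partial infimal convolutions equal $c$ on $G(S+T)$, which yields (3). $\Box$

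*Remark 3.* Translate $G(S)$ by $-(a,u^*)$, $G(T)$ by $-(a,v^*)$, and $x^*,p^*$ by $-(u^*+v^*)$. By Remark 2, both (1) and (2) decrease by $\langle x^*-p^*,a\rangle$. Such translations therefore do not affect their equality.

The next statement rests on separating the domains, an idea used for Fenchel duality in [5].

**Proposition 5.** *Let $\dim X<\infty$ and $R(S+T)=X^*$. Then all the functions $\Psi_{p^*}$ are lower semicontinuous, for all $f_S$ and $f_T$, or there is $e^*\ne0$ with*
$$\langle e^*,x-y\rangle\ge0\quad\forall x\in D(S)\ \ \forall y\in D(T).\tag{4}$$
*In the second case every $\Psi_{p^*}$ is lower semicontinuous at each point of $(p^*+\mathbb Re^*)\times\{0\}$.*

**Proof.** The convex set $Q=\operatorname{dom}f_S-\operatorname{dom}\hat f_T$ contains $\{0\}\times X^*$. If $\Psi_{p^*}$ is not lower semicontinuous, Proposition 1 shows that $(0,p^*)\notin\operatorname{int}Q$. So there is $(e^*,e)\ne0$ with $\langle e^*,x\rangle+\langle x^*-p^*,e\rangle\ge0$ for all $(x,x^*)\in Q$. The inclusion $\{0\}\times X^*\subseteq Q$ forces $e=0$, and (4) follows. By (4), $e^*$ is constant on $D(S)\cap D(T)$, so (3) gives the last assertion. $\Box$

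In the plane we shall construct suitable representative functions. This requires an estimate for $\varphi_S$ on the separating line. Elements of $\mathbb R^2\times(\mathbb R^2)^*$ are written $(x,y;u,n)$.

**Lemma 6.** *Let $X=\mathbb R^2$ and $D(S)\subseteq\mathbb R\times[0,\infty)$. Let $A:\mathbb R\rightrightarrows\mathbb R$ be such that $\operatorname{cl}R(A)$ is an interval and every $(x,u)\in G(A)$ satisfies $(x,0;u,n)\in G(S)$ for some $n$. If $g$ is proper, convex and lower semicontinuous with $G(A)\subseteq G(\partial g)$, then*
$$\lim_{n\to-\infty}\varphi_S(a,0;b,n)\le g(a)+g^*(b)\quad\forall a\in D(A)\ \ \forall b\in R(A).$$

**Proof.** The limit exists, since the hypothesis on $D(S)$ makes $\varphi_S$ nondecreasing in $n$. Translating in the variables $x,u$ and replacing $g$ by $x\mapsto g(a+x)-bx$, we may assume $a=b=0$. Put $\gamma=g(0)+g^*(0)\ge0$.

There are points $(0,-\alpha)$ and $(\beta,0)$ in $G(A)$, and $\alpha\beta\ge0$ by monotonicity. If $\alpha\beta=0$, then $(0,0)\in G(A)$, so $\varphi_S(0,0;0,n)=0$ for some $n$ and we are done. After the reflection $(x,u)\mapsto(-x,-u)$, if necessary, we may thus assume $\alpha,\beta>0$.

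Suppose the assertion fails. Then there are $\delta>0$ and $(x_k,y_k;-v_k,n_k)\in G(S)$, $k\ge1$, with
$$\theta_k:=x_kv_k-y_kn_k-ky_k\ge\gamma+\delta.\tag{5}$$
Monotonicity with respect to a fixed $(x,y;u,n)\in G(S)$ reads
$$\theta_k+(k+n)y_k+yn_k\le xu+yn-ux_k+xv_k.\tag{6}$$
Below, $k$ is large and $C$ stands for positive constants independent of $k$.

Applying (6) to points of $G(S)$ corresponding to $(0,-\alpha)$ and $(\beta,0)$, we get
$$\delta+\tfrac k2y_k\le\min\{\alpha x_k,\beta v_k\}.\tag{7}$$
In particular $x_k,v_k>0$. If $D(S)$ contains a point with $y>0$, then (6) also gives $n_k\le C(1+x_k+v_k)$. Otherwise all $y_k$ vanish. In both cases, for each fixed $n\in\mathbb R$,
$$y_k(n_k-n)\le\frac Ck\min\{x_k,v_k\}(1+x_k+v_k).\tag{8}$$
On the other hand, for $(x,u)\in G(A)$ and a corresponding $n$, monotonicity gives
$$(x_k-x)(v_k+u)\le y_k(n_k-n).\tag{9}$$

The product $\min\{x_k,v_k\}(1+x_k+v_k)$ is at most $v_k(1+2x_k)$ and at most $x_k(1+2v_k)$. Hence (8) and (9), used for $(\beta,0)$ and $(0,-\alpha)$, imply
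$$x_k-\beta\le\frac Ck(1+2x_k),\qquad v_k-\alpha\le\frac Ck(1+2v_k).$$
Thus $(x_k)$ and $(v_k)$ are bounded, and $y_k\to0$ by (7). Using (7)–(9), we can pass to a subsequence along which
$$x_k\to\xi>0,\qquad v_k\to\eta\in(0,\alpha],\qquad y_kn_k\to-\varepsilon\in(-\infty,0].$$
In the limit, (5) and (9) yield
$$\gamma+\delta\le\xi\eta+\varepsilon,\qquad(\xi-x)(\eta+u)\le-\varepsilon\quad\forall(x,u)\in G(A).\tag{10}$$

As $[-\alpha,0]\subseteq\operatorname{cl}R(A)$, there are $(a_j,b_j)\in G(A)$ with $-\eta<b_j<0$ and $b_j\to-\eta$. By (10) and monotonicity, $\xi\le a_j\le\beta$. Inserting these points in (10) and letting $j\to\infty$ gives $\varepsilon=0$. Moreover, $g(0)\ge g(a_j)-a_jb_j$ and $g^*(0)\ge-g(a_j)$, so $\gamma\ge-a_jb_j\ge-\xi b_j$. Hence $\gamma\ge\xi\eta$, contradicting (10). $\Box$

**Theorem 7.** *If $\dim X\le2$ and $R(S+T)=X^*$, then $(\overline{RC})$ holds, with one pair $f_S,f_T$ serving for all $p^*$.*

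**Proof.** By Proposition 5 it remains to treat $X=\mathbb R^2$ under (4). After a choice of coordinates and a translation, $D(S)\subseteq\mathbb R\times[0,\infty)$ and $D(T)\subseteq\mathbb R\times(-\infty,0]$.

Let $D=\{x:(x,0)\in D(S)\cap D(T)\}$. For $x\in D$ let $Ax$ and $Bx$ be the sets of first coordinates of the elements of $S(x,0)$ and $T(x,0)$, respectively. This defines monotone operators on $\mathbb R$ with domain $D$ and convex values, and $R(A+B)=\mathbb R$.

We claim that $\operatorname{cl}R(A)$ is an interval. Otherwise $R(A)$ misses an interval $(\alpha,\beta)$, $\alpha<\beta$, and has points on both sides of it. As the values of $A$ are convex, $D$ splits into the nonempty sets $D_-$, where $Ax\subseteq(-\infty,\alpha]$, and $D_+$, where $Ax\subseteq[\beta,\infty)$. Each point of $D_-$ is smaller than each point of $D_+$. By the monotonicity of $B$, the sets $(A+B)(D_-)$ and $(A+B)(D_+)$ are at distance at least $\beta-\alpha$, so they cannot cover $\mathbb R$. This proves the claim, and the same argument applies to $B$.

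Monotone operators on $\mathbb R$ extend to subdifferentials (cf. [12, Section 24]). Take proper, convex and lower semicontinuous $g,h$ with $G(A)\subseteq G(\partial g)$ and $G(B)\subseteq G(\partial h)$. Define
$$\rho(x,y;u,n)=\max\{\varphi_S(x,0;u,n),\,g(x)+g^*(u)\}+\delta_{\{0\}}(y),$$
$$f_S=\operatorname{cl}\operatorname{co}\min\{\rho,\,c+\delta_{G(S)}\}.$$
Then $\varphi_S\le f_S\le\psi_S$, so $f_S\in{\cal F}_S$, and $f_S\le\rho$. We have $w\cdot w'\le\rho(w)+c(w')$ for $w'\in G(S)$, because $\rho\ge\varphi_S$. Young's inequality gives $w\cdot w'\le\rho(w)+\rho(w')$ for all $w,w'$. Therefore $f_S^\circ\le\rho$, too.

Construct $f_T$ from $h$ in the same way. Lemma 6 applies to $T$ after the reflection $(y,n)\mapsto(-y,-n)$. Let $a\in D$, $u\in R(A)$, $v\in R(B)$ and $m\in\mathbb R$. Splitting $m=-k+(m+k)$ and letting $k\to\infty$, we obtain from Lemma 6 that both $f_S\square_2f_T$ and $f_S^\circ\square_2f_T^\circ$ are at most
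$$g(a)+g^*(u)+h(a)+h^*(v)$$
at the point $(a,0;u+v,m)$.

Now let $x^*,p^*\in X^*$. Write their first coordinates as $u_1+v_1$ and $u_2+v_2$, respectively, where $u_i\in Aa_i$ and $v_i\in Ba_i$. Take $x=(a_2,0)$ in (1) and $y=(a_1,0)$ in (2). Since $g(a_i)+g^*(u_i)=a_iu_i$ and $h(a_i)+h^*(v_i)=a_iv_i$, we get
$$\Psi_{p^*}(x^*,0)\le g^*(u_1)+h^*(v_1)-g^*(u_2)-h^*(v_2)\le(\operatorname{cl}\Psi_{p^*})(x^*,0).$$
So $\Psi_{p^*}$ is lower semicontinuous at $(x^*,0)$, and Proposition 3 supplies the rest of $(\overline{RC})$. $\Box$

In Lemma 6 the products $y_kn_k$ could not have a positive limit. With two transversal dimensions such products can be prescribed at will.

**Lemma 8.** *Let $Y$ be a normed space with $\dim Y\ge2$, and let $\varepsilon_k$ and $\gamma_{kl}$, $1\le k<l$, be real numbers. There are $y_k\in Y$ and $y_k^*\in Y^*$ with*
$$y_k\to0,\qquad\langle y_k^*,y_k\rangle=\varepsilon_k,\qquad\langle y_l^*-y_k^*,y_l-y_k\rangle\ge\gamma_{kl}\quad(k<l).$$

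**Proof.** By the Hahn–Banach theorem we may assume $Y=\mathbb R^2$. Put $y_k=(1/k,1/k^2)$ and $y_l^*=(l\varepsilon_l,0)+\lambda_l(1,-l)$. We have $\langle(1,-l),y_l\rangle=0$, and $\langle(1,-l),y_l-y_k\rangle=(l-k)/k^2>0$ for $k<l$. It suffices to choose $\lambda_1,\lambda_2,\dots$ successively large enough. $\Box$

**Theorem 9.** *Let $X=L\times Y$, where $L$ is separable and $\dim Y\ge2$, and write the elements of $X\times X^*$ as $(w,y,y^*)$ with $w\in L\times L^*$. Let $A:L\rightrightarrows L^*$ be maximal monotone and $T=N_{L\times\{0\}}$. Then there is a maximal monotone operator $S$ such that $G(S+T)=G(A)\times\{0\}\times Y^*$ and*
$$(f_S\square_2f_T)(w,y,y^*)=\psi_A(w)+\delta_{\{0\}}(y)\quad\forall f_S\in{\cal F}_S\ \ \forall f_T\in{\cal F}_T.\tag{11}$$

**Proof.** Choose a sequence $(w_k,r_k)$ in the epigraph of $\varphi_A$, each tail of which is dense in this epigraph. Apply Lemma 8 with $\varepsilon_k=r_k-c(w_k)$ and $\gamma_{kl}=-c(w_l-w_k)$. The set
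$$\{(w,0,0):w\in G(A)\}\cup\{(w_k,y_k,y_k^*):k\ge1\}$$
is monotone. For two points of the second kind this follows from the choice of $\gamma_{kl}$. For points of different kinds it follows from
$$c(w_k-w)+\varepsilon_k=r_k+c(w)-w\cdot w_k\ge r_k-\varphi_A(w_k)\ge0.$$

Let $S$ be any maximal monotone extension of this set, and let $f_S\in{\cal F}_S$. Since $y_k\to0$, for all $w$ and $y^*$ we have
$$f_S(w,0,y^*)\ge\varphi_S(w,0,y^*)\ge\limsup_{k\to\infty}\big[w\cdot w_k+\langle y^*,y_k\rangle-r_k\big]=\varphi_A^\circ(w)=\psi_A(w).$$
Conversely, $f_S(\cdot,0,0)$ is convex, lower semicontinuous and equal to $c$ on $G(A)$, so it is at most $\psi_A$. Hence $\inf_{y^*}f_S(w,0,y^*)=\psi_A(w)$. As $f_T=\delta_{G(T)}$ by Remark 1, this is (11).

Finally, the monotone set $G(S+T)$ contains the maximal monotone set $G(A)\times\{0\}\times Y^*$, so the two coincide. $\Box$

**Corollary 10.** *If the operator $A$ in Theorem 9 is surjective and has more than one representative function, then $S+T$ is surjective and maximal monotone, but $(\overline{RC})$ fails.*

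**Proof.** By Proposition 2, (11) holds also for $f_S^\circ\square_2f_T^\circ$. If $(\overline{RC})$ were valid, Lemma 4 would give, for all $x^*,p^*\in L^*$,
$$\inf_{x\in L}\big[\psi_A(x,x^*)-\langle p^*,x\rangle\big]=\sup_{x\in L}\big[\langle x^*,x\rangle-\psi_A(x,p^*)\big].$$
Add $\langle p^*,z\rangle$, where $z\in L$, and take the supremum over $p^*$. The left-hand side becomes $\psi_A(z,x^*)$ by the Fenchel–Moreau theorem, and the right-hand side becomes $\varphi_A(z,x^*)$. Thus ${\cal F}_A$ would be a singleton. $\Box$

*Example 1.* Let $\dim X\ge3$. Write $X=\mathbb R\times Y$ and take for $A$ the identity on $\mathbb R$, so that $\psi_A=c+\delta_{G(A)}$. The sum given by Theorem 9 is the surjective subdifferential of $(t,y)\mapsto t^2/2+\delta_{\{0\}}(y)$. If $s$ and $r$ are the first components of $x^*$ and $p^*$, then for all representative functions
$$\Psi_{p^*}(x^*,0)=s^2-rs,\qquad(\operatorname{cl}\Psi_{p^*})(x^*,0)=rs-r^2.$$
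The difference is $(s-r)^2$, so the requirement in $(\overline{RC})$ is violated for every $p^*$.

Theorem 7, Example 1 and Remark 2 together give the first main result.

**Theorem 11.** *The following statements are equivalent:*

(i) *$\dim X\le2$;*

(ii) *for all maximal monotone $S,T$, one has $R(S+T)=X^*$ if and only if $(\overline{RC})$ holds;*

(iii) *for all maximal monotone $S,T$ and all $p\in X$, one has $R(S(p+\cdot)+T(\cdot))=X^*$ if and only if $(RC)$ holds.*

*Remark 4.* It is known from [2] that the inequality $\varphi_{S+T}\le\varphi_S\square_2\varphi_T$ can be strict. Theorem 9 reaches the opposite extreme, since there $\varphi_S\square_2\varphi_T=\psi_{S+T}$. The smallest representative functions of the summands produce the largest one of the sum.

The second main result shows that even the line from Proposition 5 can disappear in infinite dimensions.

**Theorem 12.** *Let $X$ be separable and infinite-dimensional. There are maximal monotone operators $S,T$ such that $(S+T)^{-1}$ is a continuous linear operator $M:X^*\to X$ and, for all $f_S\in{\cal F}_S$, $f_T\in{\cal F}_T$ and $x^*\ne p^*$,*
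$$\Psi_{p^*}(x^*,0)-(\operatorname{cl}\Psi_{p^*})(x^*,0)=\langle x^*-p^*,M(x^*-p^*)\rangle>0.$$
*Thus $S+T$ is surjective, $(p^*,0)$ is the only point of $X^*\times\{0\}$ at which $\Psi_{p^*}$ is lower semicontinuous, and the gap is everywhere the largest one allowed by (3).*

**Proof.** Let $H=\ell^2$. Every separable infinite-dimensional Banach space admits an injective compact operator from $H$ with dense range and norm less than $1$. To obtain one, take $(t_k)\mapsto\sum_k2^{-k}t_kz_k$, with $(z_k)$ dense in the unit ball, and restrict it to the orthogonal complement of its kernel.

Let $K:H\to X$ be such an operator. Its range is $\sigma$-compact, hence of infinite codimension by Baire's theorem. Choose a two-dimensional subspace $Y\subseteq X$ with $Y\cap K(H)=\{0\}$. Then $K^*(Y^\perp)$ is dense in $H$, because a vector $h$ orthogonal to it satisfies $Kh\in Y$.

Let $E:H\to Y^\perp$ be injective, with dense range and $\|E\|<1$, and put $P=KK^*E:H\to X$. Then $K^*E$ is injective and $\|P\|<1$. Also, $P$ has dense range, so $P^*$ is injective. Fix an orthogonal operator $U$ on $H$ with $U^*=-U$ and define
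$$G(T)=\{(PUP^*v^*,v^*):v^*\in X^*\}.$$
By Remark 1, $T$ is maximal monotone and ${\cal F}_T=\{\delta_{G(T)}\}$.

To construct $S$, start from the subspace $G_0=\{(Ph,Eh):h\in H\}$. It is monotone, since $c(Ph,Eh)=\|K^*Eh\|^2$. Let $(h_k)$ be dense in $H$ and apply Lemma 8 in $Y$ with
$$\varepsilon_k=\|h_k\|^2+1,\qquad\gamma_{kl}=(\|h_l-h_k\|+2)^2.$$
The continuous linear extensions of $y_k^*$ to $X$ form a translate of $Y^\perp$, whose image under $K^*$ is dense. So there is an extension $u_k^*\in X^*$ with
$$\|K^*u_k^*-h_k\|\le1/k,\qquad0\le\varepsilon_k-\|K^*u_k^*\|^2\le2.$$
Put $a_k=y_k-KK^*u_k^*$ and $w_k=(a_k,u_k^*)$. As $a_k+Kh_k\to0$, the sequence $(a_k)$ is dense in $X$. Furthermore,
$$c(w_k)=\varepsilon_k-\|K^*u_k^*\|^2\in[0,2],\qquad w_k\cdot(Ph,Eh)=\langle Eh,y_k\rangle=0,$$
$$c(w_l-w_k)\ge\gamma_{kl}-\|K^*(u_l^*-u_k^*)\|^2\ge0\quad(k<l).$$
Hence $G_0\cup\{w_k:k\ge1\}$ is monotone. Let $S$ be any maximal monotone extension of it. For $h\in H$ and $u^*\in X^*$,
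$$\varphi_S(Ph,u^*)\ge\sup_k\big[(Ph,u^*)\cdot w_k-c(w_k)\big]\ge\sup_k\langle u^*-Eh,a_k\rangle-2,$$
which is $+\infty$ unless $u^*=Eh$. Since $D(T)\subseteq P(H)$, it follows for all $f_S\in{\cal F}_S$ that
$$f_S\square_2f_T=f_S^\circ\square_2f_T^\circ=c+\delta_\Gamma,\qquad\Gamma=\{(Ph,Eh+v^*):v^*\in X^*,\ h=UP^*v^*\}.$$

Given $x^*$, the equations $x^*=Eh+v^*$ and $h=UP^*v^*$ have a unique solution, because $\|UP^*E\|<1$. It is given by $h=(I+UP^*E)^{-1}UP^*x^*$. Therefore $\Gamma=\{(Mx^*,x^*):x^*\in X^*\}$ with
$$M=P(I+UP^*E)^{-1}UP^*.$$
If $x^*\ne0$, then $h\ne0$ and $\langle x^*,Mx^*\rangle=\|K^*Eh\|^2>0$. In particular, $\Gamma$ is maximal monotone. Being contained in $G(S+T)$, it equals this set. Finally, (1) and (2) give
$$\Psi_{p^*}(x^*,0)=\langle x^*-p^*,Mx^*\rangle,\qquad(\operatorname{cl}\Psi_{p^*})(x^*,0)=\langle x^*-p^*,Mp^*\rangle.\qquad\Box$$

## 4 Variants

### 4.1 When $S$ and $T$ are 3-monotone

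An operator is *3-monotone* if
$$\langle x_1^*,x_2-x_1\rangle+\langle x_2^*,x_3-x_2\rangle+\langle x_3^*,x_1-x_3\rangle\le0$$
for any three points $(x_i,x_i^*)$ of its graph. Subdifferentials have this property; its relation to Fitzpatrick functions is studied in [1]. Assuming it for both summands removes the restriction on the dimension.

**Theorem 13.** *Let $S$ and $T$ be maximal monotone and 3-monotone. Then $R(S+T)=X^*$ if and only if $(\overline{RC})$ holds.*

**Proof.** Sufficiency follows from Proposition 3. Let $S+T$ be surjective and fix $p^*$. By Remark 3 we may assume $p^*=0$ and $0\in S0\cap T0$. Put
$$k_S(x)=\varphi_S(x,0)=\sup\{\langle y^*,x-y\rangle:(y,y^*)\in G(S)\}.$$
This function is proper, convex and lower semicontinuous, and $k_S(0)=0$. Applying 3-monotonicity to $(y,y^*)$, $(x,x^*)$ and $(0,0)$ gives $k_S(x)\le\langle x^*,x\rangle$ for all $(x,x^*)\in G(S)$. Hence
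$$f_S(x,x^*)=\max\{\varphi_S(x,x^*),k_S(x)\}$$
belongs to ${\cal F}_S$. It satisfies $\min_{x^*}f_S(x,x^*)=f_S(x,0)=k_S(x)$, and so $f_S^\circ(0,\cdot)=k_S^*$. Define $k_T$ and $f_T$ likewise. Taking $x=0$ in (1) and using (2), we obtain
$$\Psi_0(x^*,0)\le(k_S^*\square k_T^*)(x^*),\qquad(\operatorname{cl}\Psi_0)(x^*,0)=(k_S+k_T)^*(x^*).\tag{12}$$

For $(y,y^*)\in G(S)$ one has $k_S^*(y^*)\le\langle y^*,y\rangle$, and similarly for $T$. By surjectivity, the weakly compact sets
$$\{u^*+v^*:\max\{\|u^*\|,\|v^*\|,k_S^*(u^*),k_T^*(v^*)\}\le m\},\qquad m\ge1,$$
cover $X^*$. One of them has an interior point by Baire's theorem. Thus the nonnegative real-valued convex function $k_S^*\square k_T^*$ is bounded above on a ball, hence continuous. By Proposition 1 it equals $(k_S+k_T)^*$. Now (12) gives the required lower semicontinuity, and Proposition 3 gives the rest of $(\overline{RC})$. $\Box$

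In Example 1 the operator $T$ is a subdifferential, so one 3-monotone summand is not enough. Strong monotonicity of the other summand does not help either.

*Example 2.* Take $S,T$ from Example 1 in the Euclidean space $\mathbb R^3$ and put $S'=S+\frac12I$. Then $S'$ is maximal and strongly monotone, and $S'+T$ is surjective. Here $\varphi_A(a,b)=(a+b)^2/4$, and the points used in the proof of Theorem 9 give
$$\varphi_{S'}\big((t,0),(s,y^*)\big)\ge\sup_{a,b\in\mathbb R}\Big[t\Big(b+\frac a2\Big)+sa-\frac{(a+b)^2}4-\frac{a^2}2\Big]=t^2+\frac12\Big(s-\frac t2\Big)^2.$$
For $x^*=(1,0,0)$ and all representative functions of $S'$ and $T$, Lemma 4 yields $\Psi_0(x^*,0)\ge4/9$ and $(\operatorname{cl}\Psi_0)(x^*,0)\le2/9$. Hence $(\overline{RC})$ fails.

### 4.2 When only a zero of $S+T$ is sought

Without surjectivity the converse already fails in the plane, and even for subdifferentials. The function used below is a variant of a classical example of a duality gap (cf. [12, Section 30]).

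**Theorem 14.** *If $\dim X=1$, then $0\in R(S+T)$ is equivalent to $(\widetilde{RC})$. If $\dim X\ge2$, there are subdifferentials $S,T$ of proper, convex and lower semicontinuous functions such that $0\in R(S+T)$ and $(\widetilde{RC})$ fails.*

**Proof.** Sufficiency follows from Proposition 3. Let $X=\mathbb R$ and $0\in(S+T)x$. If (4) holds for some $e^*\ne0$, maximality gives $Sx-te^*\subseteq Sx$ and $Tx+te^*\subseteq Tx$ for $t\ge0$. Then $S+T$ is surjective and Theorem 7 applies.

Otherwise write $S=\partial g$ and $T=\partial h$. As $D(S)-D(T)$ contains numbers of both signs, Proposition 1 gives $g^*\square h^*=(g+h)^*$. For $f_S(x,x^*)=g(x)+g^*(x^*)$ and $f_T(x,x^*)=h(x)+h^*(x^*)$, both (1) and (2) with $p^*=0$ equal $(g+h)^*(x^*)-(g+h)^*(0)$. Together with Proposition 3 this proves $(\widetilde{RC})$.

If $\dim X\ge2$, write $X=\mathbb R^2\times Z$. Let $T=N_{\mathbb R\times\{0\}\times\{0\}}$ and $S=\partial g$, where
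$$g(x,y,z)=x+\max\{-1,-\sqrt{xy}\}\quad\text{for }x,y\ge0,$$
and $g=+\infty$ elsewhere. On its domain, $g$ majorizes the convex function $x-\sqrt{xy}$, with equality when $xy\le1$. Consequently,
$$\Big(s,-\frac1{4(1-s)},0\Big)\in S(0,0,0)\quad(s<1),\qquad\Big(1-\frac1{2k},-\frac k2,0\Big)\in S\Big(k,\frac1k,0\Big)\quad(k\ge1).$$
The choice $s=0$ shows that $0\in R(S+T)$. For all $u,n\in\mathbb R$ and $z^*\in Z^*$, the first family of points gives
$$\varphi_S\big((x,0,0),(u,n,z^*)\big)\ge x+\delta_{[0,\infty)}(x).$$
The second family gives, as $k\to\infty$,
$$\varphi_S\big((x,0,0),(1,n,z^*)\big)\ge x+1.$$
For $x^*=(1,0,0)$ and all representative functions, Lemma 4 now yields $\Psi_0(x^*,0)\ge1$ and $(\operatorname{cl}\Psi_0)(x^*,0)\le0$. $\Box$
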